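\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\hr{\widehat\rho}
\newcommand\hg{\widehat g}
\newcommand\db{\bar\partial}
\newcommand\eps{\epsilon}
\newcommand\dist{\operatorname{dist}}
\newcommand\supp{\operatorname{supp}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\title{Aberrations in Phase Retrieval with a Finite Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coherent diffraction experiment records the modulus of the Fourier transform of a continuum object at finitely many frequencies, up to some aperture $K$. We determine what these data say about the phases, for real objects supported in a Lipschitz mask in dimension $d\ge2$. We assume that reconstructions have norm at most a power of $K$, and that the data error is below a sufficiently high power of $1/K$. Our stability results hold on any fixed inner fraction of the detector. They require a non-degeneracy condition, which holds with high probability after a small random perturbation of any object.

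We prove that every reconstruction differs from a trivial associate of the object by a real analytic phase aberration of size $O(\log K)$, with a remainder bounded by a power of $K$ times the data error. Aberrations of this size occur, at any polynomial accuracy, for every object of bounded variation, even if its support is known exactly. The phases are thus determined up to a frequency of exact order $K/(\log K)^{1/3}$. For a convex polygonal mask with two parallel sides, aberrations of order one survive exponentially accurate data. If there are no parallel sides, and the object is $C^2$ and non-zero at the corners, they disappear as the accuracy improves. A known non-degenerate reference, at any positive distance from the sample, removes them at polynomial accuracy, provided that the convex hull of the mask is not centrally symmetric.
\end{abstract}

\section{Introduction}

Coherent diffraction imaging (CDI) replaces a lens by a computation. One measures the magnitude of
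\[
\hr(\xi)=\int\rho(x)e^{-ix\cdot\xi}\,dx
\]
on a detector, and uses the support of the density $\rho$ to recover the phase. As there is no lens, the method is usually regarded as free of aberrations, with a resolution set by the largest frequency that the detector records.

The mathematical basis for this view comes from two idealized models. In the first, the object is a finite array of pixels, and the magnitude is known over a full period. Hayes' theorem \cite{Hayes} then gives generic uniqueness up to \emph{trivial associates}, that is, up to sign, translation and the inversion $\check\rho(x)=\rho(-x)$. In the second, the object is a compactly supported function and the magnitude is known exactly. Uniqueness then holds if the entire function $\hr$ is irreducible \cite{BN,SH}, and can fail otherwise \cite{NX}. In infinite dimensions one cannot expect uniform stability \cite{CCD}; conditional estimates that use all frequencies are given in \cite{St}.

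Barnett, Epstein, Greengard and Magland \cite{BEGM,book} studied the conditioning of the first model. They traced its ill-posedness to tangent vectors of the magnitude torus that satisfy the support constraint, and they constructed very different images whose data agree to a prescribed precision $\eps$. They asked how common this $\eps$-non-uniqueness is, and for which objects it can be excluded. On the basis of numerical experiments they proposed two remedies: a sharp cut-off mask, preferably without inversion symmetry, and \emph{external holography}, in which a known hard object is placed near the sample.

An experiment fits neither model. The object is not made of pixels, and the data are finitely many inexact numbers. As observed in \cite{BEGM}, infinitely many objects are then consistent with the data. One can still ask whether they all have the same phases \emph{on the detector}, which is what is needed to form a diffraction limited image. This paper answers that question. The phases are not determined, but for typical objects the ambiguity has a simple description: it is a slowly varying analytic phase factor, like that produced by an imperfect lens. We then show to what extent each of the two remedies removes it.

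\begin{remark}
Several earlier works come close to parts of this picture. It is known in practice that a loose support allows a complex object to be reconstructed out of focus, and that tightening the support helps \cite{Huang}. Maretzke \cite{Mar} found resolution limits caused by a finite detector in near-field imaging. For pixel arrays with exact data, Brames \cite{Brames} and Crimmins \cite{Crim} obtained uniqueness from supports whose convex hulls have no parallel sides, and Fienup \cite{Fienup} observed that the shape and sharpness of the support affect iterative algorithms. Reconstruction with a known reference is treated in \cite{Barm,HNS}, where explicit formulas for a single pattern use a sufficiently separated reference. We know of no earlier description of the set of all solutions of the far-field problem with a finite detector.
\end{remark}

\subsection{The Finite Aperture Phase Retrieval Problem}

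Let $d\ge2$. A \emph{mask} is a bounded open set $S\subset\R^d$ with Lipschitz boundary; it need not be connected. An \emph{object} is a real function in $L^1(S)$, extended by zero. Let $P$ be the closed convex hull of $S$. We choose units so that $P$ has diameter at most $1/2$. We place the origin in the interior of $P$, and at its center of symmetry if it has one.

The \emph{detector} of aperture $K$ is the finite set
\[
J_K=\{\xi\in a\mathbb Z^d:\ |\xi|\le K\},\qquad\text{where }P-P\subset(-\pi/a,\pi/a)^d.
\]
The condition on $a$ is the usual double oversampling. We fix $\theta\in(0,1)$, as close to $1$ as we like, and study the phases for $|\xi|\le\theta K$. The letters $C,c$ denote positive constants that depend only on $S,a,\theta$, unless more is indicated.

Some bound on the reconstruction is needed, since otherwise any conjugate symmetric values on $J_K$ can be interpolated. We measure this bound, the looseness of the support constraint, and the degeneracy of the object by a single parameter $\Lambda$. The main case is $\Lambda=A\log K$, with $A$ fixed.

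\begin{definition}
An \emph{$\eps$-solution} for $\rho$ is a real function $g$, supported within distance $\Lambda/K$ of $P$, such that
\[
\|g\|_1\le e^\Lambda\qquad\text{and}\qquad\big|\,|\hg(\xi)|-|\hr(\xi)|\,\big|\le\eps\quad\text{for }\xi\in J_K.
\]
\end{definition}

For $\zeta=\xi+i\eta\in\C^d$ we write
\[
F(\zeta)=\hr(\zeta),\qquad h(\zeta)=\max_{x\in P}x\cdot\eta,\qquad Z=\{F=0\},
\]
and $u^*(\zeta)=u(-\zeta)$ for any function $u$. Thus $FF^*=|\hr|^2$ on $\R^d$, and $|F|\le\|\rho\|_1e^h$. There is a $b>0$ with $b|\eta|\le h\le|\eta|/2$. At a smooth point of $Z$, let $|\nabla_Tu|$ be the maximum of $|\partial_vu|$ over unit vectors $v$ tangent to $Z$.

\begin{definition}
An object $\rho$ is \emph{$\Lambda$-regular} at aperture $K$ if $\|\rho\|_1\le e^\Lambda$ and, for $|\zeta|\le K$,
\begin{align}
|F|+|\nabla F|&\ge e^{h-\Lambda},\label{R1}\\
|F^*|+|\nabla_TF^*|&\ge e^{h^*-\Lambda}\qquad\text{whenever }\zeta\in Z.\label{R2}
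\end{align}
\end{definition}

These are pointwise transversality conditions. They say that $Z$ is smooth and meets its reflection transversally. No irreducibility is assumed. Since the second derivatives of $F$ on $\R^d$ are at most $e^\Lambda$, \eqref{R1} implies that $|\hr|\ge ce^{-3\Lambda}$ somewhere within unit distance of each point of the detector.

\subsection{Well-posedness at Finite Aperture}

We write $\eps=e^{-L}$ and assume that
\begin{equation}\label{range}
K\ge3,\qquad\log K\le\Lambda,\qquad C_0\Lambda\le L\le K/C_0,
\end{equation}
where $C_0$ is a sufficiently large constant. For $\Lambda=A\log K$, this covers all precisions from $K^{-C_0A}$ down to $e^{-K/C_0}$. Our main result is global: $g$ is not assumed to be near $\rho$.

\begin{theorem}\label{main}
Assume \eqref{range}. Let $\rho$ be $\Lambda$-regular and let $g$ be an $\eps$-solution. Then there are $\rho^\sharp\in\{\pm\rho,\pm\check\rho\}$ and an odd, real function $\Phi$ on the ball $\{w\in\R^d:|w|\le\theta\}$ such that
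\begin{equation}\label{mainest}
\big|\hg(\xi)-e^{i\Phi(\xi/K)}\widehat{\rho^\sharp}(\xi)\big|\le e^{C\Lambda}\eps\qquad\text{for all real }|\xi|\le\theta K.
\end{equation}
The function $\Phi$ extends holomorphically to the complex $c$-neighborhood of this ball, where $|\Phi|\le C\Lambda$. If $P\ne-P$, then $\rho^\sharp=\pm\rho$.
\end{theorem}

We call $\Phi$ an \emph{aberration}. The next theorem shows that the hypothesis on $\rho$ is typical. Fix an integer $s>d/2$, and let $X$ be the centered, real, stationary Gaussian field with spectral density $(1+|\xi|^2)^{-s}$. Its sample paths are $C^k$ if $s>k+d/2$.

\begin{theorem}\label{generic}
There are $A$ and $K_0$, depending only on $S$ and $s$, with the following property. Let $K\ge K_0$ and $0<\sigma\le1$, and let $\rho_0$ be any object with $\|\rho_0\|_1\le K/2$. Then $\rho_0+\sigma X1_S$ is $\Lambda$-regular with $\Lambda=A\log(K/\sigma)$, with probability at least $1-K^{-2}$.
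\end{theorem}

For fixed $\rho_0$ and $\sigma$, the Borel--Cantelli lemma along integers $K$ shows that this object is almost surely $(2A\log K)$-regular at every large aperture. Thus any $\eps$-non-uniqueness on the detector other than an aberration is confined to exceptional objects. Aberrations, on the other hand, occur for all objects, and they need no slack in the support.

\begin{theorem}\label{exist}
Let $\rho$ be any object, and let $1\le p\le\infty$.

\emph{(a)} Let $\Phi$ be an odd real polynomial of degree $q$; the constants may depend on it. For $1\le L\le K/C$ and $0<\lambda\le L$ there is an object $g$, supported in $S$, with
\[
|\hg(\xi)-e^{i\lambda\Phi(\xi/K)}\hr(\xi)|\le e^{-L}\|\rho\|_1\qquad(|\xi|\le K).
\]
For every $0<\delta\le1/2$ it satisfies
\[
\|g-\rho\|_p\le\kappa\|\rho\|_p,\qquad\|g-\rho\|_1\le\frac\kappa K\|\rho\|_{BV(\R^d)},\qquad\kappa=CL^Ce^{C\delta L}\big(e^{C\lambda/\delta^q}-1\big).
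\]

\emph{(b)} Suppose that $S$ is convex, and that its chords parallel to some unit vector $e$ have lengths bounded below. There is an odd, non-linear, real analytic function $\Phi$ on $(-2,2)$ such that, for $K\ge C$ and $\lambda>0$, some object $g$ supported in $S$ satisfies
\[
|\hg(\xi)-e^{i\lambda\Phi(e\cdot\xi/K)}\hr(\xi)|\le Ce^{C\lambda-cK}\|\rho\|_1\quad(|\xi|\le K),\qquad\|g-\rho\|_p\le(e^{C\lambda}-1)\|\rho\|_p.
\]
\end{theorem}

Part (b) applies to boxes, to convex cylinders, and to every convex polygon with two parallel sides. If $\rho$ lies between two positive constants on $S$, and $\lambda$ is a small constant, then $g\ge0$. For such masks, a hard edge, the exact support, positivity and exponentially accurate data together still fail to determine the phases.

Theorems \ref{main} and \ref{exist}(a) give the resolution of CDI at polynomial accuracy.

\begin{corollary}\label{res}
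Let $\rho$ be a fixed object of bounded variation that is $\Lambda$-regular at every large aperture, with $\Lambda=A\log K$ and $A\ge1$. Let $\eps=K^{-B}$, with $B\ge C_0A$. For large $K$, every $\eps$-solution $g$ satisfies
\[
|\hg(\xi)-\widehat{\rho'}(\xi)|\le CA\log K\,\frac{|\xi|^3}{K^3}\,|\hr(\xi)|+K^{CA}\eps\qquad(|\xi|\le\theta K)
\]
for some trivial associate $\rho'$ of $\rho$. Conversely, there are $c_B>0$ and an $\eps$-solution $g$, supported in $S$, with $\|g-\rho\|_1\le K^{-1/2}$ and
\[
\big|\hg(\xi)-\exp\big(ic_B\log K\,\xi_1^3/K^3\big)\hr(\xi)\big|\le\eps\qquad(|\xi|\le K).
\]
\end{corollary}

After its linear part is removed, the worst aberration at frequency $k$ therefore has exact order $(k/K)^3\log K$. It reaches size one at $k\asymp K/(\log K)^{1/3}$.

The last two theorems concern the remedies proposed in \cite{BEGM}.

\begin{theorem}\label{polygon}
Let $S\subset\R^2$ be a convex polygon with no parallel sides. Let $\rho$ be an object that agrees on $S$, near each vertex, with a $C^2$ function that is non-zero at that vertex. There is an $\alpha>0$ such that, under the hypotheses of Theorem \ref{main}, every $\eps$-solution supported in $S$ satisfies, for one choice of sign,
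\[
|\hg(\xi)\mp\hr(\xi)|\le C\Lambda(\Lambda/L)^\alpha|\hr(\xi)|+e^{C\Lambda}\eps\qquad(|\xi|\le\theta K).
\]
Here $C$ and $C_0$ may also depend on $\rho$.
\end{theorem}

For $\Lambda=A\log K$, the aberration tends to zero once $L$ is a large enough power of $\log K$. Together with Theorem \ref{exist}(b), this gives a dichotomy for these objects: a convex polygonal mask can remove the aberrations if and only if it has no parallel sides. The form of the bound is optimal, apart from the value of $\alpha$. Indeed, if $\|\rho\|_1\le1$ and $\Lambda\ge C\log K$, then Theorem \ref{exist}(a) with $\delta=c\Lambda/L$ gives $\eps$-solutions with a cubic aberration of size $c\Lambda(\Lambda/L)^3$.

\begin{theorem}\label{holo}
Let $S=S_1\cup S_2$, where $S_1,S_2$ are masks with disjoint closures, and suppose that $P\ne-P$. Assume the hypotheses of Theorem \ref{main}, and suppose that the reference $\rho_2=\rho1_{S_2}$ satisfies $|\hr_2|+|\nabla\hr_2|\ge e^{-\Lambda}$ for real $|\xi|\le K$. Then every $\eps$-solution that is supported in $S$ and equals $\rho$ on $S_2$ satisfies
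\[
|\hg(\xi)-\hr(\xi)|\le e^{C\Lambda}\eps\qquad(|\xi|\le\theta K).
\]
\end{theorem}

The reference may be arbitrarily small and arbitrarily close to the sample; only the constants are affected. The condition on $\rho_2$ is typical, by Theorem \ref{generic} applied to a translate of $S_2$.

\subsection{Contents of the Paper}

Section \ref{s:exist} constructs the aberrations. In Section \ref{s:zero} we show that the complex zero set of a regular object is locally connected on the scale of the detector. This takes the place of irreducibility in the proof of Theorem \ref{main}, which is given in Section \ref{s:main}. Theorem \ref{generic} is proved in Section \ref{s:generic}, and the two remedies are analyzed in Section \ref{s:remedy}.

\section{Aberrations Compatible with the Exact Support}\label{s:exist}

\subsection{Cut-off Functions}

We use the cut-off functions of Ehrenpreis; see \cite[Section 1.4]{H1}. In this subsection any $d\ge1$ is allowed, and constants depend on the sets $Y,O$ and the number $\gamma$.

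\begin{lemma}\label{cut}
Let $Y$ be a compact subset of a bounded open set $O\subset\R^d$. There are $\psi_m\in C_c^\infty(O)$, $m\ge1$, equal to $1$ near $Y$, with $0\le\psi_m\le1$ and with each derivative bounded independently of $m$, such that
\begin{equation}\label{psi}
|\widehat\psi_m(\zeta)|\le Ce^{C|\Im\zeta|}(1+|\zeta|)^{-d-3}\min\{1,(Cm/|\zeta|)^m\}.
\end{equation}
\end{lemma}

\begin{proof}
Take a fixed smooth cut-off for the pair $Y,O$. For a small $r>0$, convolve it $m$ times with the uniform probability measure on $[-r/m,r/m]^d$. The estimate follows from $|z^{-1}\sin z|\le e^{|\Im z|}\min\{1,1/|z|\}$.
\end{proof}

The next lemma says that a multiplier which is analytic on the scale $K$ acts locally in space, up to an exponentially small error.

\begin{lemma}\label{loc}
Let $0<\gamma\le1$, $M\ge1$ and $K\ge C$, and let $\xi_0$ be real with $|\xi_0|\le K$. Let $u=u_1+u_2$ be a compactly supported distribution, with $\supp u_1\subset Y$ and $\supp u_2\cap O=\emptyset$, and let $u'$ be a tempered distribution. Suppose that $|\widehat u|,|\widehat{u'}|\le M(1+|\xi|)^2$ on $\R^d$. Let $U$ be holomorphic, with $|U|\le M$, for $|\zeta-\xi_0|<2\gamma K$, and suppose that
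\[
|\widehat{u'}-U\widehat u|\le\eps\qquad\text{for real }|\xi-\xi_0|\le\gamma K.
\]
Then, for $m=\lfloor c_1K\rfloor$ with a small constant $c_1$, and all complex $|\zeta-\xi_0|\le1$,
\[
|\widehat{\psi_mu'}(\zeta)-U(\zeta)\widehat u_1(\zeta)|\le C\eps+CM^2e^{-cK}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the Taylor polynomial of $U$ at $\xi_0$ of degree $m$. By Cauchy's estimates, at the point $\xi_0+t$ we have $|U-Q|\le M2^{-m}$ if $|t|\le\gamma K$, and $|Q|\le2M(|t|/\gamma K)^m$ otherwise. Differential operators do not enlarge supports, so $\psi_mQ(-i\partial)u=Q(-i\partial)u_1$. Hence
\[
\widehat{\psi_mu'}(\zeta)-Q(\zeta)\widehat u_1(\zeta)=(2\pi)^{-d}\int\widehat\psi_m(\zeta-\xi)\,(\widehat{u'}-Q\widehat u)(\xi)\,d\xi.
\]
The region $|\xi-\xi_0|\le\gamma K$ contributes at most $C\eps+CM^2K^22^{-m}$. By \eqref{psi}, the rest contributes at most $CM^2(Cm/\gamma K)^m\le CM^22^{-m}$. Finally $|\widehat u_1(\zeta)|=|\widehat{\psi_mu}(\zeta)|\le CMK^2$, so replacing $Q(\zeta)$ by $U(\zeta)$ costs at most $CM^2K^22^{-m}$.
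\end{proof}

\subsection{Masks with Parallel Sides}

The tangent vectors to the magnitude torus found in \cite{BEGM} are superpositions of the differences $\rho(\cdot-v)-\rho(\cdot+v)$. They normally protrude from the support of $\rho$. A finite detector cannot distinguish certain such superpositions from ones that translate in a single direction, and we may always choose that direction to point into $S$.

\begin{proof}[Proof of Theorem \ref{exist}(b)]
Let $f\ne0$ be an even Schwartz function on $\R$, with $\widehat f\ge0$ supported in $2\le|t|\le3$. For $|w|<2$, the Fourier transform of $f1_{x>0}$ at $w$ equals $i\Phi(w)$, where
\[
\Phi(w)=\frac1{2\pi}\int\frac{w\widehat f(t)}{t^2-w^2}\,dt.
\]
This function is odd, holomorphic in the disc $|w|<2$, and has $\Phi'''(0)>0$.

Let $\ell>0$ be a lower bound for the chord lengths. Apply Lemma \ref{loc} in one dimension, with $u=\delta_0$, $u'=Kf(Kx)1_{x>0}$, $U=i\Phi(\cdot/K)$, $\gamma=1/4$, $Y=\{0\}$ and $O=(-\ell/2,\ell/2)$. Put $k_+=\psi_mu'$ and $k_-(x)=-k_+(-x)$. These functions are real, are supported in $\pm[0,\ell/2)$, and satisfy
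\[
\|k_\pm\|_1\le C,\qquad|\widehat k_\pm(t)-i\Phi(t/K)|\le Ce^{-cK}\quad(|t|\le K).
\]
Cut each chord parallel to $e$ at its midpoint. Let $S_+$ be the union of the halves from which $e$ points toward the midpoint, and let $S_-=S\setminus S_+$. Define
\[
\mathcal A\rho(x)=\sum_\pm\int k_\pm(t)\,(1_{S_\pm}\rho)(x-te)\,dt.
\]
Then $\mathcal A$ maps $L^p(S)$ to itself with norm at most $C$, and
\[
|\widehat{\mathcal A\rho}(\xi)-i\Phi(e\cdot\xi/K)\hr(\xi)|\le Ce^{-cK}\|\rho\|_1\qquad(|\xi|\le K).
\]
Take $g=e^{\lambda\mathcal A}\rho$. The bound on $\|g-\rho\|_p$ is immediate. The derivative of $e^{-i\lambda\Phi(e\cdot\xi/K)}\hg(\xi)$ with respect to $\lambda$ is at most $Ce^{C\lambda-cK}\|\rho\|_1$, and integrating gives the other bound.
\end{proof}

\subsection{General Masks}

For a general mask the translations must stay in a cone. We imitate the aberration by one-sided kernels, in the spirit of superoscillation \cite{Berry}.

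\begin{proof}[Proof of Theorem \ref{exist}(a)]
As $S$ is Lipschitz, there are $r>0$ and a finite smooth partition of unity $\{\chi_j\}$ on $\overline S$ with the following property. For each $j$ there is a basis of unit vectors $e_1,\dots,e_d$ such that $x+\sum t_le_l\in S$ whenever $x\in S\cap\supp\chi_j$ and $0\le t_l\le r$.

Fix $j$, and put
\[
w=\xi/K,\qquad y_l=ie_l\cdot w,\qquad z_l=\frac{y_l}{4+y_l}.
\]
For real $|\xi|\le K$ we have $|z_l|\le1/4$. Conversely, $w$ is a holomorphic function of $z$ in the unit polydisc, with $|w|\le C/\delta$ when all $|z_l|\le1-\delta$. Therefore
\[
e^{i\lambda\Phi(w)}-1=\sum_{n\ne0}c_nz^n,\qquad|c_n|\le\big(e^{C\lambda/\delta^q}-1\big)(1-\delta)^{-|n|}.
\]
The $c_n$ are real, because $w$ is imaginary for real $z$ and $\Phi$ is odd. Taking $\delta=1/2$ and using $\lambda\le L$, we see that the terms with $|n|>m:=\lceil CL\rceil$ sum to at most $e^{-L}/2$ for real $|\xi|\le K$.

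In one variable, $|y/(4+y)|\le1$ for $\Re y\ge-2$, so $|(y/(4+y))^n-1|\le4n/|4+y|$ there. By the Paley--Wiener theorem, $(y/(4+y))^n$ is the Laplace transform of a real measure $\nu_n=\delta_0+f_n\,dt$ on $[0,\infty)$ with $\|e^{2t}f_n\|_2\le Cn$. Thus $\int e^t\,d|\nu_n|\le1+Cn$. The measure
\[
\nu=\sum_{0<|n|\le m}c_n\,\nu_{n_1}\otimes\dots\otimes\nu_{n_d}
\]
has total integral zero, and $\int e^{t_1+\dots+t_d}\,d|\nu|\le\kappa$ for every $\delta\le1/2$.

Restrict $\nu$ to $[0,rK]^d$. The mass removed is at most $\kappa e^{-rK}$, and the choice $\delta=1/2$ shows that it is at most $e^{CL-rK}\le e^{-L}/2$. Let $k_j$ be the image of the restricted measure under $t\mapsto K^{-1}\sum t_le_l$. Then $1+\widehat k_j$ is within $e^{-L}$ of $e^{i\lambda\Phi(\xi/K)}$ for $|\xi|\le K$, and
\[
g=\rho+\sum_jk_j*(\chi_j\rho)
\]
is supported in $S$ and has the required transform. The $L^p$ bound follows from $\|k_j\|\le\kappa$. The last bound follows from $|\int dk_j|+\int|x|\,d|k_j|\le C\kappa/K$. Constant factors are absorbed into $\kappa$.
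\end{proof}

\section{The Geometry of the Complex Zero Set}\label{s:zero}

In this section and the next, $\rho$ is $\Lambda$-regular and \eqref{range} holds. We write $x\preceq y$ for $x\le e^{C\Lambda}y$, with $C$ independent of $C_0$. This notation absorbs powers of $K$. Balls $B(p,r)$ are taken in complex space. Each derivative of $F$ is bounded by $Ce^{\Lambda+h}$.

\subsection{Local Estimates}

\begin{lemma}\label{elem}
Let $0<r\le1/2$, and let $u,v$ be holomorphic in $B(0,r)\subset\C^n$, with $|v|\le1/r$ and $|v(0)|+|\nabla v(0)|\ge r$. Then $|u(0)|+|\nabla u(0)|\le Cr^{-9}\sup|uv|$.
\end{lemma}

\begin{proof}
The second derivatives of $v$ are at most $Cr^{-3}$ on $B(0,r/2)$. Put $\tau=cr^4$. If $|p|\le\tau$, then along a suitable complex line through $p$ we have $v=v_0+v_1t+O(r^{-3}|t|^2)$, with $|v_0|+|v_1|\ge r/2$. On one of the circles $|t|=\tau$ and $|t|=3\tau$ we have $\big||v_0|-|v_1t|\big|\ge r\tau/6$. For small $c$ it follows that $|v|\ge r\tau/12$ on that circle. The maximum principle gives $|u(p)|\le Cr^{-5}\sup|uv|$, and Cauchy's estimate gives the bound on $\nabla u(0)$.
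\end{proof}

By \eqref{R1}, this allows us to \emph{cancel a factor $F$}: for $|p|\le K$ and any radius $r'=e^{-C\Lambda}$,
\begin{equation}\label{cancel}
|u(p)|\preceq\sup_{B(p,r')}e^{-h}|uF|.
\end{equation}
The same holds with $F^*$ and $h^*$.

\begin{lemma}\label{chart}
There is an $r=e^{-C\Lambda}$ such that the following hold for $|p|\le K$.

\emph{(i)} Let $p\in Z$, and let $(z,t)\in\C^{d-1}\times\C$ be unitary coordinates centered at $p$, with the $t$-axis normal to $Z$. In $\{|z|<r,\ |t|<r\}$, the set $Z$ is a holomorphic graph $t=y(z)$ over $|z|<r$, with $\nabla y(0)=0$, and $F$ vanishes simply on it.

\emph{(ii)} $e^{h(p)}\min\{1,\dist(p,Z)\}\preceq|F(p)|$.
\end{lemma}

\begin{proof}
The function $f=e^{-h(p)}F$ has second derivatives at most $Ce^\Lambda$ on $B(p,1)$. In case (i), $|\partial_tf(p)|\ge e^{-\Lambda}$, so Rouch\'e's theorem in $t$ applies for $r\le ce^{-2\Lambda}$. In case (ii) we may assume that $|f(p)|\le ce^{-3\Lambda}$. Then $|\nabla f(p)|\ge e^{-\Lambda}/2$, and Rouch\'e's theorem on a suitable line gives a zero within distance $4e^\Lambda|f(p)|$ of $p$.
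\end{proof}

\subsection{Connectedness}

The next lemma is the central step, and it is where $d\ge2$ is essential. It is a local analogue of the Lefschetz hyperplane theorem. Quantitative transversality plays a similar role in Donaldson's theorem on compact symplectic manifolds \cite{Don}. Our proof adapts the $\db$ proof of Hartogs' extension theorem.

\begin{lemma}\label{conn}
Let $\xi_0$ be real, $R\ge C\Lambda$ and $|\xi_0|+R\le K$. Then $Z\cap B(\xi_0,cR)$ is not empty, and every locally constant function $Z\cap B(\xi_0,R)\to\{0,1\}$ is constant on it.
\end{lemma}

\begin{proof}
We use coordinates centered at $\xi_0$; this does not change $h$. Suppose that $F$ has no zero in $B(0,cR)$. Then $\log|F|$ is harmonic there. By Lemma \ref{chart}(ii), its mean over the sphere of radius $cR-1$ is at least $c'R-C\Lambda$. This contradicts $\log|F(0)|\le\Lambda$.

Now let a locally constant labeling of $Z\cap B(0,R)$ by $0$ and $1$ be given. By Lemma \ref{chart}(i), points of $Z\cap B(0,R-1)$ with different labels are at least $r$ apart. So there is a smooth $\chi$ on $B(0,R-2)$, with $|\nabla\chi|\le C/r$, that equals $j$ within distance $r/4$ of each point with label $j$. Put
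\[
H(\zeta)=F(\zeta)\exp\Big(\frac{b\,\zeta\cdot\zeta}{2R}\Big),\qquad\beta=\frac{\db\chi}{H}.
\]
The form $\beta$ is smooth and $\db$-closed. Since $h\ge b|\eta|$ and $|\eta|\le R$,
\[
h+\Re\frac{b\,\zeta\cdot\zeta}{2R}\ge b|\eta|+\frac{b(|\zeta|^2-2|\eta|^2)}{2R}\ge\frac{b|\zeta|^2}{2R}.
\]
Let $\varrho=R/(2\sqrt d)$ and $\mu=bR/(200d)$. By Lemma \ref{chart}(ii) and $R\ge C\Lambda$, for $|\zeta|\ge\varrho/2$ we have
\begin{equation}\label{shell}
|H|\ge e^{4\mu}\ \text{ if }\dist(\zeta,Z)\ge r/4,\qquad\text{and hence}\qquad|\beta|\le e^{-3\mu}.
\end{equation}

Let $v$ be any smooth solution of $\db v=\beta$ on $B(0,R-2)$. Let $\Pi_j$ be the Cauchy integral over $|\zeta_j|=\varrho$ in the $j$th variable. Then $(1-\Pi_j)v$ is the solid Cauchy transform, in that variable, of the coefficient $\beta_j$. On the polydisc of radius $\varrho$, the function $w=v-\Pi_1\cdots\Pi_dv$ also solves $\db w=\beta$.

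Let $\Delta$ be the polydisc of radius $\varrho/2$. We claim that $|w|\le e^{-2\mu}$ on $\partial\Delta$. By symmetry, consider a point with $|\zeta_1|=\varrho/2$, and write
\[
w=(1-\Pi_2)v+\Pi_2(1-\Pi_1)v+\Pi_2\Pi_1(1-\Pi_3)v+\cdots.
\]
The first term involves $\beta$ only at points with $|\zeta_1|=\varrho/2$. The others involve it only at points with $|\zeta_2|=\varrho$. So \eqref{shell} gives $|w|\le CRe^{-3\mu}\le e^{-2\mu}$.

The function $f=\chi-Hw$ is holomorphic near $\overline\Delta$, and it equals the label on $Z$. At a point of $\partial\Delta$ where $|H|\le e^\mu$, \eqref{shell} forces $\chi\in\{0,1\}$, and so $|f(1-f)|\le2e^{-\mu}$.

If $c$ is small, then $B(0,cR)\subset\Delta$ and $|H|\le e^\mu$ on $B(0,cR)$. The level set of $H$ through a point of this ball is an analytic set of pure dimension $d-1\ge1$. The maximum principle on that set gives $|f(1-f)|\le2e^{-\mu}<1/4$ at the point. Thus $\Re f\ne1/2$ throughout $B(0,cR)$, and $f$ cannot take both values $0$ and $1$ there.
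\end{proof}

\subsection{Division with a Remainder}

We use H\"ormander's theorem \cite[Theorem 4.4.2]{H2}. If $\Omega$ is pseudoconvex, $\varphi$ is plurisubharmonic and $\beta$ is a $\db$-closed $(0,1)$-form, then $\db u=\beta$ has a solution with
\[
\int_\Omega|u|^2e^{-2\varphi}(1+|\zeta|^2)^{-2}\le\int_\Omega|\beta|^2e^{-2\varphi},
\]
provided that the right side is finite.

\begin{lemma}\label{div}
Let $D$ be a convex open set whose $2$-neighborhood $D^+$ lies in $B(0,K)$, and let $\varphi$ be convex and $1$-Lipschitz. If $G$ is holomorphic on $D^+$ and $|G|\preceq e^{h+\varphi}$ on $Z\cap D^+$, then there is a holomorphic $U$ on $D$ with $|G-UF|\preceq e^{h+\varphi}$.
\end{lemma}

\begin{proof}
Cover the $1$-neighborhood $\Omega$ of $D$ by balls $B_i$ of radius $r/10$, with bounded overlap and a subordinate partition of unity satisfying $|\nabla\chi_i|\le C/r$. We define $U_i$ on the doubled ball $2B_i$. If the center of $B_i$ is at least $r/2$ from $Z$, let $U_i=G/F$. Otherwise use the chart of Lemma \ref{chart} at a nearest point of $Z$, and let
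\[
U_i=\big(G(z,t)-G(z,y(z))\big)/F.
\]
In both cases $U_i$ is holomorphic and $|G-U_iF|\preceq e^{h+\varphi}$ on $2B_i$. By \eqref{cancel}, $|U_i-U_k|\preceq e^\varphi$ on $B_i\cap B_k$. So $\widetilde U=\sum\chi_iU_i$ satisfies $|\db\widetilde U|\preceq e^\varphi$ on $\Omega$.

Solve $\db u=\db\widetilde U$ on $\Omega$ by H\"ormander's theorem. The interior estimate
\[
|u(p)|\le C\|u\|_{L^2(B(p,1))}+C\sup_{B(p,1)}|\db u|
\]
gives $|u|\preceq e^\varphi$ on $D$. Take $U=\widetilde U-u$.
\end{proof}

\section{Aberrations Are the Only Ambiguity}\label{s:main}

Let $G=\hg$. If $GG^*$ were equal to $FF^*$, each point of $Z$ would be a zero of $G$ or of $G^*$. Different choices in different regions correspond to the twin image artifacts described in \cite{GF}. We show that the choice still makes sense with inexact data, and then use Lemma \ref{conn} to show that it is the same everywhere.

\begin{proof}[Proof of Theorem \ref{main}]
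For $|\zeta|\le K$, the function $G$ and its derivatives are $\preceq e^h$. Put
\[
E=GG^*-FF^*,\qquad\gamma=\frac{1-\theta}{10},\qquad\varphi(\zeta)=-L+\frac{L|\eta|}{\gamma K}.
\]
Let $D_t$ be the complex $t$-neighborhood of the real ball $|\xi|\le\theta K$. The function $\varphi$ is convex and $1$-Lipschitz, and $\varphi\le-L/2$ on $D_{\gamma K/2}$.

\emph{Step 1: from the detector to complex frequencies.}
The function $E$ is the transform of a difference of autocorrelations. Since $\Lambda/K\le C_0^{-2}$, this difference is supported in a fixed compact subset $Y$ of $O=(-\pi/a,\pi/a)^d$. Expanding $\psi_m(x)e^{-ix\cdot\xi}$ in a Fourier series on $O$ gives
\[
E(\xi)=\Big(\frac a{2\pi}\Big)^d\sum_{k\in a\mathbb Z^d}E(k)\,\widehat\psi_m(\xi-k).
\]
We have $|E|\le2e^\Lambda\eps$ on $J_K$ and $|E|\le2e^{2\Lambda}$ on $\R^d$. With $m=\lfloor cK\rfloor$, \eqref{psi} gives $|E(\xi)|\preceq\eps+e^{-cK}\preceq\eps$ for real $|\xi|\le(1-\gamma)K$.

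Let $|\xi|\le(1-2\gamma)K$, and let $n$ be a real unit vector. The function
\[
t\mapsto E(\xi+tn)\exp\big(it[h(in)+h^*(in)+2\Lambda/K]\big)
\]
is bounded by $2e^{2\Lambda}$ in the upper half-plane, and is $\preceq\eps$ on $[-\gamma K,\gamma K]$. The harmonic measure of this interval at $i|\eta|$ is at least $1-|\eta|/\gamma K$. The two-constants theorem gives
\begin{equation}\label{E}
|E|\preceq e^{h+h^*+\varphi}\qquad\text{on }D_{\gamma K}.
\end{equation}
By Cauchy's estimates, the first and second derivatives of $E$ obey the same bound on $D_{\gamma K/2}$.

\emph{Step 2: labeling the zeros.}
On $Z\cap D_{\gamma K/2}$ define the continuous functions
\[
\omega_0=e^{-h}(|G|+|\nabla_TG|),\qquad\omega_1=e^{-h^*}(|G^*|+|\nabla_TG^*|).
\]
Fix a point of this set. Let $\nu$ be a unit normal and $v$ a unit tangent vector there, both regarded as constant vectors. At this point
\[
\partial_\nu(FF^*)=F^*\partial_\nu F,\qquad\partial_v\partial_\nu(FF^*)=\partial_vF^*\,\partial_\nu F+F^*\partial_v\partial_\nu F.
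\]
Every term in the Leibniz expansions of $\partial_\nu(GG^*)$ and $\partial_v\partial_\nu(GG^*)$ contains one of the factors $G,G^*,\partial_vG,\partial_vG^*$. By \eqref{R1} and \eqref{E}, the two identities bound first $e^{-h^*}|F^*|$, and then $e^{-h^*}|\partial_vF^*|$, by $e^{C\Lambda}(\omega_0+\omega_1+e^\varphi)$. Since $e^\varphi\le e^{-C_0\Lambda/2}$, \eqref{R2} gives
\[
\max\{\omega_0,\omega_1\}\ge e^{-C_1\Lambda}.
\]

Suppose that $\omega_1\ge e^{-C_1\Lambda}$ at a point $p$. On $Z$ we have $GG^*=E$. Apply Lemma \ref{elem}, in the graph chart of $Z$ at $p$, to $u=e^{-h(p)}G$ and $v=e^{-h^*(p)}G^*$. It gives $\omega_0\preceq e^\varphi$ at $p$, and in particular $\omega_0<e^{-C_1\Lambda}$. The same argument applies with the indices exchanged. Thus the relatively closed sets $\{\omega_j\ge e^{-C_1\Lambda}\}$, $j=0,1$, partition $Z\cap D_{\gamma K/2}$. They define a locally constant label.

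By Lemma \ref{conn} with $R=\gamma K/2$, the label is constant on $Z\cap B(\xi_0,c_2K)$ for each real $|\xi_0|\le\theta K$. The same lemma with $R=\gamma K/4$ shows that $B(\xi_0,c_2K/2)$ meets $Z$, so nearby centers have the same label. Therefore one of the following holds on all of $Z\cap D_{c_2K}$:
\[
\text{(I)}\quad|G|\preceq e^{h+\varphi},\qquad\qquad\text{(II)}\quad|G^*|\preceq e^{h^*+\varphi}.
\]

\emph{Step 3: the twin image.}
If $P=-P$, then $h=h^*$, and replacing $g$ by the $\eps$-solution $\check g$ turns (II) into (I). We show that (II) is impossible if $P\ne-P$.

Let $R=C_3\Lambda$, where $C_3$ is chosen below and $C_0$ is then taken much larger. Lemma \ref{div}, with the constant weight $R-L/2$, gives a holomorphic $U$ with $|G^*-UF|\le e^{-L/3}$ on $B(0,R+2)$. Canceling $F$ gives $|U|\preceq e^{h^*-h}$ on $B(0,R+1)$, with a constant independent of $C_3$. By reflection $|G-U^*F^*|\le e^{-L/3}$, so \eqref{E} gives $|(UU^*-1)FF^*|\le e^{-L/4}$. Canceling $F$ and $F^*$, we get $|UU^*-1|\le1/2$ on $B(0,R)$. The upper bound on $U^*$ is now a lower bound on $U$, and so
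\[
\big|\log|U|-(h^*-h)\big|\le C_4\Lambda\qquad\text{on }B(0,R),
\]
with $C_4$ independent of $C_3$.

By homogeneity, $h^*-h$ is within $C_4/C_3$ of a harmonic function on the unit ball. But $h^*-h$ is not harmonic. If it were, it would be linear, being homogeneous of degree one. Then $-P$ would be a translate of $P$, and $P=-P$ by our choice of origin. Uniform limits of harmonic functions are harmonic, so a large $C_3$ gives a contradiction.

\emph{Step 4: the aberration.}
We may now assume (I). Lemma \ref{div} gives a holomorphic $U$ on $D_{c_2K/2}$ with
\begin{equation}\label{GUF}
|G-UF|\preceq e^{h+\varphi}.
\end{equation}
Since $\rho$ and $g$ are real, $\overline{U(-\bar\zeta)}$ satisfies the same estimate. Using \eqref{E} and canceling factors $F$ and $F^*$, we find on $D_{c_2K/3}$ that
\[
|U|\preceq1,\qquad|U(\zeta)U(-\zeta)-1|\preceq e^\varphi,\qquad|U(\zeta)-\overline{U(-\bar\zeta)}|\preceq e^\varphi.
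\]
After changing the signs of $g$ and $U$ if necessary, $U(0)$ is close to $1$. The domain is convex and $U$ has no zeros, so $U=e^{i\Psi}$, with $\Psi(0)$ close to $0$ and $|\Im\Psi|\le C\Lambda$. Hence $|\nabla\Psi|\le C\Lambda/K$ and $|\Psi|\le C\Lambda$ on $D_{c_2K/4}$. By continuity from $\zeta=0$, both $|\Psi(\zeta)+\Psi(-\zeta)|$ and $|\Psi(\zeta)+\overline{\Psi(-\bar\zeta)}|$ are $\preceq e^\varphi$. The function
\[
\Phi(\zeta/K)=\tfrac14\Big(\Psi(\zeta)-\Psi(-\zeta)+\overline{\Psi(\bar\zeta)}-\overline{\Psi(-\bar\zeta)}\Big)
\]
is holomorphic, odd, real at real points, and within $e^{C\Lambda+\varphi}$ of $\Psi(\zeta)$. At real points $e^{h+\varphi}=\eps$, so \eqref{GUF} gives \eqref{mainest}. Undoing the change of sign and the inversion accounts for $\rho^\sharp$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{res}]
Since $\Phi$ is odd, Cauchy's estimates give $|\Phi(w)-\nabla\Phi(0)\cdot w|\le C\Lambda|w|^3$. The linear term is a translation, and this proves the first assertion. For the second, use Theorem \ref{exist}(a) with $\Phi(w)=w_1^3$ and $L=(B+1)\log K$. Choose a constant $\delta$ with $C\delta L\le\frac18\log K$, and then $\lambda=c_B\log K$ with $C\lambda/\delta^3\le\frac18\log K$. Then $\kappa\le K^{1/3}$ for large $K$, and the assertion follows.
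\end{proof}

\section{Regularity of Typical Objects}\label{s:generic}

The failure of \eqref{R1} or \eqref{R2} imposes more conditions than there are parameters in $\zeta$. We make this count quantitative. Real and imaginary frequencies must be treated separately, because $\rho$ is real.

\begin{proof}[Proof of Theorem \ref{generic}]
Put $\rho=\rho_0+\sigma X1_S$ and $N=K/\sigma$. Define
\[
j(\zeta)=e^{-h(\zeta)}(F,\nabla F)(\zeta),\qquad\mathcal J(\zeta)=(j(\zeta),j(-\zeta))=(u,p,u',p'),
\]
and let
\[
\Sigma=\{u=0,\ p=0\}\cup\{u=u'=0,\ p\wedge p'=0\}.
\]
On $Z$ we have $e^{-h^*}|\nabla_TF^*|=\dist(p',\C p)$. It therefore suffices to prove that $\|\rho\|_1\le K$ and that $\dist(\mathcal J(\zeta),\Sigma)\ge N^{-C}$ for $|\zeta|\le K$. By Markov's inequality, $\|\rho\|_1\le K$ outside an event of probability $CK^{-4}$, which we discard. Then $\mathcal J$ is bounded by $CK$ and is $CK$-Lipschitz.

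\emph{Dimension count.} For $\zeta\ne0$, the vector $\mathcal J(\zeta)$ lies in a real vector space $V$, given in the following table. The number $n$ is the real dimension of the corresponding set of frequencies.
\[
\begin{array}{l|l|c}
\zeta&V&n\\ \hline
\text{real}&\{(u,p,\bar u,-\bar p)\}&d\\
\text{imaginary}&(\R\times i\R^d)^2&d\\
\text{neither}&(\C\times\C^d)^2&2d
\end{array}
\]
In each case, for $t\le1$, the points of $V$ of norm at most $CK$ that lie within $2t$ of $\Sigma$ have volume at most $K^Ct^{n+1}$. For the first piece of $\Sigma$ this is clear. Near the second piece, the matrix $(p,p')$ has a singular value at most $Ct$, so one column is within $Ct$ of the span of the other. This gives a factor $t^{2d-2}$ in the third case and $t^{d-1}$ in the second. In the first case it gives $t^{d-1}$, on passing to the real matrix $(\Re p,\Im p)$. The conditions on $u,u'$ give a further factor $t^4$ in the third case and $t^2$ in the other two.

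\emph{A density bound.} Suppose that $0<|\zeta|\le K$, and that the distinct points among $\pm\zeta,\pm\bar\zeta$ are at least $\delta$ apart, where $\delta\le1$. We claim that each unit vector $e\in V$ is the value of $\mathcal J(\zeta)$ for some real $f\in C_c^\infty(S)$ with $\|f\|_{H^s}\le(K/\delta)^C$.

The vector $e$, together with the symmetry $\widehat f(-\bar\zeta)=\overline{\widehat f(\zeta)}$, prescribes a $1$-jet at each of these points $\omega$. By the interior cone condition, $S$ contains a ball of radius $c/K$ whose center $x$ has $x\cdot\Im\omega\ge h(\omega)-C$. A non-negative bump $f_\omega$ of integral one in this ball satisfies
\[
|\widehat f_\omega(\omega)|\ge ce^{h(\omega)},\qquad|\nabla\widehat f_\omega(\omega)|\le e^{h(\omega)}.
\]
Let $Q_\omega(z)$ be the product of $\prod_{\omega'\ne\omega}\big((z-\omega')\cdot\overline{(\omega-\omega')}\big)^2$ and an affine function, chosen so that $Q_\omega\widehat f_\omega$ has the prescribed jet at $\omega$. Its jets at the other points vanish, and the coefficients of $Q_\omega$ are at most $(K/\delta)^C$. The function $f=\Re\sum_\omega Q_\omega(-i\partial)f_\omega$ proves the claim.

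The real inner product of $\mathcal J(\zeta)$ with $e$ has the form $\int_S\rho\phi$, for a real function $\phi$, and $\int f\phi=1$. Its variance is
\[
c\sigma^2\|\phi1_S\|_{H^{-s}}^2\ge c\sigma^2\|f\|_{H^s}^{-2}.
\]
So the Gaussian vector $\mathcal J(\zeta)$ has density at most $(N/\delta)^C$ on $V$.

\emph{Union bounds.} Consider any set of frequencies in $|\zeta|\le K$ that belongs to one row of the table and has separation $\delta$. It has a $t/(CK)$-net with at most $(CK^2/t)^n$ points. By the two preceding estimates,
\begin{equation}\label{net}
\dist(\mathcal J,\Sigma)\ge t\ \text{ on this set, except with probability }(N/\delta)^Ct.
\end{equation}

The variable $F(0)$ has variance at least $c\sigma^2$, so $|F(0)|\ge N^{-4}$ except with probability $CK^{-4}$. This gives the required bound for $|\zeta|\le2\delta_0$, where $\delta_0=N^{-6}$. Next apply \eqref{net} to the real and to the imaginary frequencies with $|\zeta|\ge\delta_0$, taking for $t$ a high power of $1/N$. By the Lipschitz bound, the conclusion extends to a $\delta_1$-neighborhood of these sets, where $\delta_1=N^{-C}\le\delta_0$. All remaining frequencies have $|\xi|,|\eta|\ge\delta_1$, and a last application of \eqref{net} covers them. Each exceptional probability can be made at most $CK^{-4}$.
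\end{proof}

\section{Removing the Aberrations}\label{s:remedy}

Fix $\theta<\theta_1<\theta_2<1$. In both subsections we apply Theorem \ref{main} with $\theta_2$ in place of $\theta$. We take $C_0$ large enough that the term $e^{-cK}$ in Lemma \ref{loc} is at most $\eps$.

\subsection{External Holography}

An aberration acts on each separated part of the object by the same multiplier. It can therefore be read off from the reference.

\begin{proof}[Proof of Theorem \ref{holo}]
Since $P\ne-P$, we have $|\hg-U\hr|\preceq\eps$ for $|\xi|\le\theta_2K$, where $U=\pm e^{i\Phi(\cdot/K)}$. Apply Lemma \ref{loc} at a real point $|\xi_0|\le\theta K$, with $u=\rho$, $u'=g$, $Y=\overline{S_2}$, and $O$ disjoint from $\overline{S_1}$. Then $\psi_mg=\rho_2=u_1$, so $|(1-U)\hr_2|\preceq\eps$ on $B(\xi_0,1)$. Lemma \ref{elem} gives $|1-U(\xi_0)|\preceq\eps$, and the theorem follows.
\end{proof}

\subsection{Sharp Masks without Parallel Sides}

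At each corner, the aberration must be produced by a kernel that moves mass into the polygon. The transforms of these kernels agree on the detector. We show that this agreement spreads to a much larger disc, and then use a quantitative form of Liouville's theorem. The spreading is an explicit version of the mechanism behind the microlocal Holmgren theorem \cite[Section 8.5]{H1}.

\begin{proof}[Proof of Theorem \ref{polygon}]
The polygon is not centrally symmetric. After a change of sign, we therefore have $|\hg(\xi)-U(\xi/K)\hr(\xi)|\preceq\eps$ for $|\xi|\le\theta_2K$, where $U=e^{i\Phi}$. It suffices to show that
\begin{equation}\label{goal}
|U(w)-1|\le C\Lambda(\Lambda/L)^\alpha\qquad\text{for real }|w|\le\theta.
\end{equation}
Let $v_j$ be the vertices, in cyclic order. Let $\Gamma_j$ be the closed cone generated by $S-v_j$, and put $N_j=\{\eta:x\cdot\eta\le0\text{ for }x\in\Gamma_j\}$. The cones $N_j$ cover $\R^2$. The side $[v_j,v_{j+1}]$ has a unit tangent $e_j$ and an outward unit normal $n_j\in N_j\cap N_{j+1}$.

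\emph{Step 1: a kernel for each corner.}
Let $\mathcal D_j$ be the product of the derivatives along the two sides at $v_j$. Near $v_j$, the distribution $\mathcal D_j\rho$ is a measure. It consists of a non-zero atom at $v_j$, together with bounded densities on the two sides and in the interior. After multiplying $\mathcal D_j$ by a constant, we can therefore write $\mathcal D_j\rho=\delta_{v_j}*(\delta_0-\mu)$ near $v_j$, where $\mu$ is a measure on $\Gamma_j$ of total variation less than $1/2$.

Let $\nu$ be the restriction of $\sum_{k\ge0}\mu^{*k}$ to the unit disc. Since $\Gamma_j$ is convex and contains no line, $u=\rho*\mathcal D_j\nu$ equals $\delta_{v_j}$ on a small disc $O$ about $v_j$. The distribution $u'=g*\mathcal D_j\nu$ is supported in $v_j+\Gamma_j$. Apply Lemma \ref{loc} with $Y=\{v_j\}$, and put
\[
V_j(w)=e^{iKv_j\cdot w}\,\widehat{\psi_mu'}(Kw).
\]
This is the transform of a compactly supported distribution of order at most two in $\Gamma_j$. It satisfies
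\begin{align}
|V_j(w)|&\preceq(1+|w|)^2&&\text{for }\Im w\in N_j,\label{tube}\\
|V_j(w)-U(w)|&\preceq\eps&&\text{for real }|w|\le\theta_1.\label{agree}
\end{align}

\emph{Step 2: spreading the agreement.}
From now on, $\psi_m$ denotes the cut-offs for $Y=\{|x|\le1/2\}$ and $O=\{|x|<1\}$. For $T\ge1$ define the truncation
\[
\mathcal T_{T,m}V(w)=(2\pi)^{-2}\int_{\R^2}V(w-t)\,T^2\widehat\psi_m(Tt)\,dt.
\]
It multiplies the kernel of $V$ by $\psi_m(x/T)$. Hence $\mathcal T_{T',m'}\mathcal T_{T,m}=\mathcal T_{T',m'}$ if $T'\le T/2$. By \eqref{psi}, all the functions $\mathcal T_{T,m}V_j$ satisfy \eqref{tube}, with a uniform constant.

No two sides are parallel, so there is a $\tau\in(0,1/4)$ with the following property: if $w$ is real and $|w|\le(1+\tau)R$, then
\begin{equation}\label{strip}
|w\cdot e_j|\le(1-2\tau)R\qquad\text{for all but at most one }j.
\end{equation}

Suppose that the $V_j$, or a common truncation of them, differ from one another by at most $e^{-\ell}$ on the real disc of radius $R$, where $\theta_1\le R\le K$ and $\ell\ge CR\Lambda$. Fix $w$ and $j$ as in \eqref{strip}, and let $D$ be the difference of the functions with indices $j$ and $j+1$. Since $n_j\in N_j\cap N_{j+1}$, the function $D$ satisfies the bound in \eqref{tube} on $\R^2+i[0,\infty)n_j$.

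For real $|t|\le\tau R$, the line $w-t+\R n_j$ meets the disc of radius $R$ in a segment of length at least $\tau R$, within distance $3R$ of $w-t$. The two-constants theorem, in a half-disc of radius $5R$ over this line, gives
\[
|D(w-t+i\delta Rn_j)|\preceq e^{-\beta\ell}
\]
for any $0<\delta<1$, with $\beta=\beta(\tau,\delta)\in(0,1)$. Shift the contour in $\mathcal T_{T,m}D(w)$ by $i\delta Rn_j$, and split the integral at $|t|=\tau R$. By \eqref{psi},
\[
|\mathcal T_{T,m}D(w)|\preceq e^{C_5\delta TR}\Big(e^{-\beta\ell}+\Big(\frac{C_5m}{\tau TR}\Big)^m\Big),
\]
where $C_5$ is the constant in \eqref{psi}. Take $\delta=\tau/(6C_5^2)$, $m=\lfloor\beta\ell\rfloor$ and $T=3C_5m/(\tau R)$. Then $T\ge1$, and the right side is at most $2e^{-m/2}$.

A cycle with one edge removed is still connected. So \emph{all} the truncated functions differ by at most $e^{-\beta\ell/4}$ on the real disc of radius $(1+\tau)R$.

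By \eqref{agree} we may start with $R=\theta_1$ and $\ell=L/2$, and iterate. Each value of $T$ is at most half the previous one, so at each stage we have a single truncation of the original $V_j$. Let $R\ge8$. After $O(\log R)$ steps we obtain functions that differ by at most $\exp(-cLR^{-C})$ on the disc of radius $R+1$, provided that $L\ge CR^C\Lambda$.

Truncate once more, with $T=cLR^{-C}$ at most half the last radius, and with $m=\lfloor c_1T\rfloor$. Call the results $W_j$. Then
\begin{equation}\label{final}
|W_j-W_k|\preceq e^{-cT}\ \text{ for real }|w|\le R,\qquad|W_j-U|\preceq e^{-cT}\ \text{ for real }|w|\le\theta.
\end{equation}
The first bound follows from \eqref{psi}. The second follows from \eqref{agree} and Lemma \ref{loc}, used in the variable $Tw$, with $u=\delta_0$ and with $T$ in place of $K$.

We now choose $R=c(L/\Lambda)^\alpha$, with $c$ and $\alpha$ so small that the iteration is valid and $T/R$ is a large multiple of $\Lambda$. If this $R$ is less than $8$, then \eqref{goal} already follows from $|\Phi|\le C\Lambda$.

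\emph{Step 3: the Liouville argument.}
Fix a real unit vector $n$, and choose $j,k$ with $n\in N_j$ and $-n\in N_k$. Define $V(t)=W_j(tn)$ for $\Im t>0$, and $V(t)=W_k(tn)$ for $\Im t<0$. Then $|V|\preceq1$ for $|t|\le R$. The jump of $V$ across $[-R,R]$ is $\preceq e^{-cT}$, and its derivative is $\preceq1$. Its $C^{1/2}$ norm is therefore $\preceq e^{-cT/2}$.

Let $W$ be the Cauchy integral of $V$ over the circle $|t|=R$. It is holomorphic, with $|W|\preceq1$ for $|t|\le R/2$. It differs from $V$ by the Cauchy integral of the jump. By \eqref{final}, with a smaller $c$,
\[
|W(t)-U(tn)|\preceq e^{-cT}\qquad\text{for }-\theta\le t\le\theta.
\]
Since $|U|=1$ at real points, the holomorphic function $W(t)\overline{W(\bar t)}-1$ is $\preceq e^{-cT}$ on this interval. The harmonic measure of the interval in $|t|<R/2$ is at least $c/R$ at all points with $|t|\le R/4$. By our choice of $R$, it follows that $|W(t)\overline{W(\bar t)}-1|\le1/2$ at these points.

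Thus $W$ has no zeros for $|t|\le R/4$, and $\big|\log|W|\big|\le C\Lambda$ there. The gradient estimate for harmonic functions gives $|W'/W|\le C\Lambda/R$ on $[-\theta,\theta]$, where $|W|\le2$. As $U(0)=1$, we conclude that $|U(tn)-1|\le C\Lambda/R$. This is \eqref{goal}.
\end{proof}

\section{Conclusions}

With a finite detector, phase retrieval has an ambiguity that is absent from the pixel model and from the model with exact data. For regular objects and sufficiently accurate data we have identified it completely, up to constants: it is an analytic phase aberration, of size $O(\log K)$ in the main case. It is present for every object and every Lipschitz mask, and at polynomial accuracy it lowers the worst-case resolution by a factor $(\log K)^{1/3}$. The two remedies of \cite{BEGM} act on it quite differently. A convex polygonal mask can remove it only if it has no parallel sides, and then only at a logarithmic rate in the data error. A known external reference, under the hypotheses of Theorem \ref{holo}, gives a Lipschitz estimate.

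These results concern the information in the data, and they do not provide an algorithm. We have not tried to optimize the power of $K$ that limits the admissible error, and we have not treated a beamstop. We also do not know whether a smooth, strictly convex mask, such as a disc, behaves at high accuracy like a square or like a triangle.

\begin{thebibliography}{99}

\bibitem{BN} R. Barakat and G. Newsam, \emph{Necessary conditions for a unique solution to two-dimensional phase recovery}, J. Math. Phys., 25 (1984), pp. 3190--3193.

\bibitem{Barm} D. A. Barmherzig, J. Sun, T. J. Lane, P.-N. Li and E. J. Cand\`es, \emph{Holographic phase retrieval and reference design}, arXiv:1901.06453.

\bibitem{BEGM} A. Barnett, C. L. Epstein, L. Greengard and J. Magland, \emph{Geometry of the phase retrieval problem}, Inverse Problems, 36 (2020), 094003; arXiv:1808.10747.

\bibitem{book} A. Barnett, C. L. Epstein, L. Greengard and J. Magland, \emph{Geometry of the Phase Retrieval Problem: Graveyard of Algorithms}, Cambridge University Press, 2022.

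\bibitem{Berry} M. V. Berry, \emph{Faster than Fourier}, in Quantum Coherence and Reality, World Scientific, 1994.

\bibitem{Brames} B. J. Brames, \emph{Unique phase retrieval with explicit support information}, Opt. Lett., 11 (1986), pp. 61--63.

\bibitem{CCD} J. Cahill, P. G. Casazza and I. Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B, 3 (2016), pp. 63--76.

\bibitem{Crim} T. R. Crimmins, \emph{Phase retrieval for discrete functions with support constraints}, J. Opt. Soc. Am. A, 4 (1987), pp. 124--134.

\bibitem{Don} S. K. Donaldson, \emph{Symplectic submanifolds and almost-complex geometry}, J. Differential Geom., 44 (1996), pp. 666--705.

\bibitem{Fienup} J. R. Fienup, \emph{Reconstruction of a complex-valued object from the modulus of its Fourier transform using a support constraint}, J. Opt. Soc. Am. A, 4 (1987), pp. 118--123.

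\bibitem{GF} M. Guizar-Sicairos and J. R. Fienup, \emph{Understanding the twin-image problem in phase retrieval}, J. Opt. Soc. Am. A, 29 (2012), pp. 2367--2375.

\bibitem{Hayes} M. H. Hayes, \emph{The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform}, IEEE Trans. Acoust. Speech Signal Process., 30 (1982), pp. 140--154.

\bibitem{HNS} T. Hohage, R. G. Novikov and V. N. Sivkin, \emph{Phase retrieval and phaseless inverse scattering with background information}, Inverse Problems, 40 (2024), 105007.

\bibitem{H1} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{H2} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem{Huang} X. Huang, R. Harder, G. Xiong, X. Shi and I. Robinson, \emph{Propagation uniqueness in three-dimensional coherent diffractive imaging}, Phys. Rev. B, 83 (2011), 224109.

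\bibitem{Mar} S. Maretzke, \emph{Locality estimates for Fresnel-wave-propagation and stability of X-ray phase contrast imaging with finite detectors}, arXiv:1805.06185.

\bibitem{NX} R. G. Novikov and T. Xu, \emph{On non-uniqueness of phase retrieval in multidimensions}, arXiv:2407.05030.

\bibitem{SH} J. L. C. Sanz and T. S. Huang, \emph{Unique reconstruction of a band-limited multidimensional signal from its phase or magnitude}, J. Opt. Soc. Am., 73 (1983), pp. 1446--1450.

\bibitem{St} S. Steinerberger, \emph{On the stability of Fourier phase retrieval}, arXiv:2004.06671.

\end{thebibliography}

\end{document}
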